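# A Short Convergence Proof of Fast Gradient Descent for Robust Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Wang *et al.* minimize their robust semi-supervised non-negative matrix factorization model (RSS-NMF) by fast gradient descent (FGD) with a truncated exact line search, and state that the iterates have a stationary limit point. Their argument uses two successive majorizations and a lemma showing that consecutive iterates approach each other. In this paper, we replace these tools by one Taylor estimate, applied at two trial step sizes. For the objective without the label term, which is the one treated by their descent estimates, we prove that the iterates are bounded and all limit points are stationary, from every non-negative start. The same proof covers the label term when the initial basis has no zero column and the normalizer is updated so that normalization does not increase this term. A stationary limit point then exists exactly when the normalizer does not diverge. Two counterexamples show that the unrestricted statement with labels is false, so neither condition on the normalizer can be dropped.

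**INDEX TERMS** Non-negative matrix factorization, fast gradient descent, line search, stationary point, structured normalization.

## I. INTRODUCTION

Non-negative matrix factorization (NMF, [2]) represents non-negative data $V$ by a product $WH$ of non-negative factors, and is a standard tool for clustering. Its usual squared loss gives large weight to outliers, so Hamza and Brady [3] replaced it with a smooth loss of linear growth. Wang *et al.* [1] added a label term, in which a diagonal normalizer $\Lambda$ matches the coefficients of labeled examples to their class indicators. They called the model RSS-NMF and optimized it by FGD.

The main theorem of [1], Theorem 3 there, states that the FGD sequence has a stationary limit point. Its proof claims more, namely that the sequence is bounded and all its limit points are stationary. That proof majorizes the loss by a weighted quadratic, majorizes the quadratic by a diagonal auxiliary function, and then argues that the change in $H$ during a step tends to zero. The last argument [1, Eqs. (71), (76)] needs an upper bound on the step sizes, which is not established. In addition, the descent estimates [1, Appendices C and D] omit the label term.

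In this paper, we prove the stronger conclusion directly. A line search does at least as well as any admissible trial step. We try one fixed step and one fixed fraction of the step actually taken. The first trial gives the optimality conditions before normalization, and the second carries them through the normalization. No auxiliary function, upper bound on the step sizes, or closeness of consecutive factors is needed, and no lemma is imported from other work.

Without the label term, we obtain the full conclusion for all non-negative data and starting points. With the label term, the theorem as printed in [1] is false, and we prove a corrected form. We require that the initial basis have no zero column, and that normalization together with the update of $\Lambda$ not increase the label term. A stationary limit point then exists unless $\|\Lambda^t\|\to\infty$. Remark 1 treats zero columns.

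Section II discusses earlier proofs and the ideas we borrow. Section III describes the algorithm and proves the theorem. Section IV gives the counterexamples, and Section V concludes.

## II. RELATED WORKS

### A. CONVERGENT MULTIPLICATIVE UPDATE VARIANTS

The closest predecessor of [1] is Lin [4], who modified the multiplicative updates of [2] for the squared loss and proved that their limit points are stationary. The safeguards $\sigma$ and $\delta$ and the column normalization of FGD appear there. So does the idea of bounding $H$ through the normalized columns of $W$, which we use in Lemma 1.

Gillis and Glineur [5] and Takahashi *et al.* [6] obtain stationarity by keeping all entries above a positive threshold, which changes the feasible set. Zhao and Tan [7] give a short proof for updates that minimize a strictly convex surrogate, with $L_1$ penalties providing compactness. FGD has no such threshold or penalties, and its steps are chosen by line search, so these results do not cover it.

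### B. LINE SEARCH METHODS

Merritt and Zhang [8] used a truncated exact step along a rescaled gradient for non-negative least squares. Guan *et al.* [9] introduced FGD for NMF.

Comparing an exact line search with a trial step is a textbook device [10]. Verifying one block through the step after an iterate, and the other through the step before it, is familiar from the two-block analysis of Grippo and Sciandrone [11]. Our addition is to keep the possibly unbounded step size in the descent estimate and use it to absorb the normalizing constants.

## III. FAST GRADIENT DESCENT AND ITS CONVERGENCE

We first restate the model and the algorithm of [1], and then give the proof. The product $\circ$, and fractions, squares, square roots, inequalities and $\rho'$ applied to matrices, are entrywise.

### A. THE RSS-NMF MODEL

Let $V\in\mathbb R_+^{m\times n}$, $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. The first $l$ examples are labeled, $H^l$ consists of the first $l$ columns of $H$, and $Y\in\{0,1\}^{r\times l}$ is the class indicator matrix. With $\rho(x)=\sqrt{1+x^2}-1$, the objective is

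$$F(W,H,\Lambda)=\sum_{ij}\rho\big((WH-V)_{ij}\big)+\tfrac12\|\Lambda H^l-Y\|_F^2, \tag{1}$$

where $\Lambda$ is a positive diagonal matrix. We call the two parts the data term and the label term. When $l=0$, the label term is absent and we set $\Lambda=I$.

As in [1, Eq. (38)], a point with $W,H\ge0$ is *stationary* if

$$\nabla_HF\ge0,\quad H\circ\nabla_HF=0,\qquad \nabla_WF\ge0,\quad W\circ\nabla_WF=0. \tag{2}$$

Both (1) and (2) remain meaningful at limit points where $\Lambda$ has zero diagonal entries. Note that $\nabla_WF=\rho'(WH-V)H^T$ does not involve $\Lambda$.

### B. THE FGD ALGORITHM

Fix $\delta,\sigma>0$ and $0<\tau<1$. A *step* updates one factor $X\in\{H,W\}$. Let $f(X)$ denote $F$ with the other variables fixed, and let $G=\nabla f(X)$. With $e$ ranging over the entries, put

$$\overline X_e=\begin{cases}X_e,&G_e\ge0,\\ \max\{X_e,\sigma\},&G_e<0,\end{cases}\qquad S=\frac{\overline X}{P+\delta},\qquad D=S\circ G, \tag{3}$$

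where, for an $H$-step and a $W$-step respectively,

$$P=W^T\frac{W\overline H}{\sqrt{1+(V-W\overline H)^2}},\qquad P=\frac{\overline WH}{\sqrt{1+(V-\overline WH)^2}}\,H^T.$$

We use only that $P\ge0$ and that $P$ is bounded when $W$ and $H$ are.

Let $s_{\max}=\sup\{s\ge0: X-sD\ge0\}$, which may be infinite. The step returns

$$X^+=X-\beta D,\qquad \beta=\operatorname*{argmin}_{0\le s\le\tau s_{\max}}f(X-sD). \tag{4}$$

If $D=0$, we take $\beta=0$. Otherwise $f$ has negative slope along $-D$, so some term of (1) varies with $s$. The function in (4) is then strictly convex and coercive, and $\beta$ is well defined. By convexity, (4) is the rule $\min\{\beta_*,\tau s_{\max}\}$ of [1, Eqs. (29), (36)]. As in the proof there, $\beta_*$ is the exact solution of the line search problem [1, Eqs. (27), (33)].

Start from $W^0,H^0\ge0$ and a positive diagonal $\Lambda^0$, with objective value $F_0$. Iteration $t\ge1$ makes an $H$-step from $(W^{t-1},H^{t-1},\Lambda^{t-1})$, giving $\widehat H^t$. It then makes a $W$-step from $(W^{t-1},\widehat H^t)$, giving $\widehat W^t$, and normalizes:

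$$W^t=\widehat W^tC^{-1},\qquad H^t=C\widehat H^t,\qquad C=\operatorname{diag}(c_1,\dots,c_r). \tag{5}$$

Here $c_k$ is the sum of column $k$ of $\widehat W^t$, or $1$ if that column is zero.

The FGD formulas [1, Eqs. (20)–(24)] do not specify $\Lambda^t$. We allow any positive diagonal matrix such that

$$\|\Lambda^t(H^t)^l-Y\|_F\le\|\Lambda^{t-1}(\widehat H^t)^l-Y\|_F. \tag{6}$$

This is vacuous for $l=0$, and it includes both choices suggested by [1]. One is $\Lambda^t=\Lambda^{t-1}C^{-1}$, under which normalization preserves $F$, as asserted in [1, Lemma 1]. The other is the structured normalization [1, Eq. (13)],

$$\Lambda_{kk}=\frac{\langle H^l_{k\cdot},Y_{k\cdot}\rangle}{\langle H^l_{k\cdot},H^l_{k\cdot}\rangle}, \tag{7}$$

which minimizes the label term over all diagonal matrices.

### C. CONVERGENCE PROOF

Theorem 1 rests on two lemmas, whose proofs are in the appendices.

*Lemma 1:* Assume (6). Then $F$ does not increase in any step, nor in the combined normalization and update of $\Lambda$. If also $l=0$ or $W^0$ has no zero column, then $W^t$, $H^t$ and $\widehat H^t$ are bounded.

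*Lemma 2:* Assume (6). Consider an infinite subsequence of the $H$-steps, or of the $W$-steps, whose starting values of $W$ and $H$ are bounded. For $H$-steps, suppose that $\Lambda$ is bounded along it too. Put $g=\max_e\max\{-G_e,0\}$. Along this subsequence:

1. $X\circ G\to0$ and $X^+\circ G\to0$;
2. $(1+\beta)g^2\to0$;
3. the change in the product $WH$ during the step tends to zero.

*Theorem 1:* Assume (6), and that $l=0$ or $W^0$ has no zero column. Then $\{(W^t,H^t)\}$ is bounded, and every limit point of $\{(W^t,H^t,\Lambda^t)\}$ is stationary. Hence the latter sequence has a stationary limit point if and only if $\|\Lambda^t\|\not\to\infty$. In particular, for $l=0$ and any non-negative start, FGD has a limit point and all its limit points are stationary.

*Proof:* Boundedness is in Lemma 1, so only stationarity remains. Let $(W^t,H^t,\Lambda^t)$ converge along an infinite set $T$ of indices $t\ge2$. All limits below are taken along $T$.

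*Conditions on $H$.* Apply Lemma 2 to the $H$-step that leaves iterate $t$, for which $G=\nabla_HF(W^t,H^t,\Lambda^t)$. It gives $H^t\circ G\to0$ and $g\to0$. By continuity, the conditions on $H$ in (2) hold at the limit.

*Conditions on $W$.* Apply Lemma 2 to the $W$-step that leads to iterate $t$, for which $G=\rho'(W^{t-1}\widehat H^t-V)(\widehat H^t)^T$. Since $\rho'$ is 1-Lipschitz, (5) and part 3 give

$$\nabla_WF(W^t,H^t,\Lambda^t)-GC=\big[\rho'(\widehat W^t\widehat H^t-V)-\rho'(W^{t-1}\widehat H^t-V)\big](H^t)^T\to0.$$

It therefore suffices to examine $GC$. By part 1,

$$W^t\circ(GC)=\widehat W^t\circ G\to0.$$

The columns of $W^{t-1}$ sum to at most $1$, so (3) and (4) give $c_k\le1+K\beta g$ with $K=m\max\{1,\sigma\}/\delta$. By part 2,

$$(GC)_{ik}\ge-gc_k\ge-g-K\beta g^2\to0.$$

Thus the conditions on $W$ in (2) also hold at the limit. ∎

For structured normalization, the condition on $\Lambda^t$ can be expressed through $H$ or through the data.

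*Corollary 1:* Let $W^0$ and $H^0$ be entrywise positive, let every class have a labeled example, and compute $\Lambda^t$ from $H^t$ by (7). Then every limit point of $\{(W^t,H^t)\}$ at which $H^l$ has no zero row is stationary, with $\Lambda$ given by (7). This covers all limit points if some objective value is less than

$$E=\inf\Big\{\sum_{ij}\rho\big((AB-V^l)_{ij}\big): A\in\mathbb R_+^{m\times(r-1)},\ B\in\mathbb R_+^{(r-1)\times l}\Big\},$$

where $V^l$ consists of the labeled columns of $V$.

*Proof:* Positive entries stay positive by (8) below, so (7) is positive along the sequence and satisfies (6). It is continuous wherever $H^l$ has no zero row, so Theorem 1 applies. At a limit point where $H^l$ has a zero row, the data term is at least $E$. By monotonicity, no objective value is then less than $E$. ∎

*Remark 1:* Assume (6), with $l>0$ and a zero column in $W^0$. Appendix A still bounds every entry, except the labeled entries of rows $k$ for which column $k$ of $W^t$ is always zero. These satisfy

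$$\widehat H^t_{kj}=H^t_{kj}\le(1+\sqrt{2F_0})/\Lambda^t_{kk}.$$

So $(W^{t-1},\widehat H^t)$ is bounded along $T$, which is all that the proof of stationarity uses. Every limit point of $\{(W^t,H^t,\Lambda^t)\}$ is therefore still stationary, and one exists whenever $\{\Lambda^t\}$ has a limit point with positive diagonal.

## IV. COUNTEREXAMPLES

We now show that both conditions on the normalizer are needed when labels are present. The examples work for all admissible $\delta$, $\sigma$ and $\tau$.

### A. A FIXED NORMALIZER

Take $m=n=r=l=1$, $V=Y=1$ and $W^0,H^0>0$. Hold $\Lambda=2$ fixed instead of imposing (6). By (5) and (8), $W^t=1$ for all $t\ge1$. At $W=1$,

$$\nabla_WF=H\rho'(H-1),\qquad \nabla_HF=\rho'(H-1)+2(2H-1).$$

The conditions on $W$ force $H\in\{0,1\}$. But $\nabla_HF<0$ at $H=0$, and $H\nabla_HF=2$ at $H=1$. So no limit point is stationary.

### B. A DIVERGING NORMALIZER

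Take $V=\operatorname{diag}(1,4)$, $r=l=1$ and $Y=1$. We claim that every stationary point with $\Lambda>0$ has data term greater than $1$.

At such a point, write $Z_{ij}=w_ih_j$ for the entries of $WH$. We have $h_1>0$, since otherwise $\partial F/\partial h_1=-w_1\rho'(1)-\Lambda<0$. Let $\theta(z)=z\rho'(z)=z^2/\sqrt{1+z^2}$, which is strictly increasing for $z\ge0$. The equalities in (2) for $w_1$, $h_2$ and $w_2$ give

$$Z_{11}\rho'(1-Z_{11})=\theta(Z_{12})=Z_{22}\rho'(4-Z_{22})=\theta(Z_{21}).$$

Hence $Z_{12}=Z_{21}=:z$ and $Z_{11}Z_{22}=z^2$.

If $z=0$, then $w_2=0$ and $Z_{22}=0$. If $z>0$, then $0<\theta(z)<Z_{11}<1$. Since $\theta(\sqrt3)=3/2$, this gives $z<\sqrt3$, and so

$$Z_{11}Z_{22}=\theta(z)\sqrt{1+z^2}<2Z_{11}.$$

In both cases $Z_{22}<2$. The data term thus exceeds $\rho(2)>1$, as claimed.

Now start from $W^0=(0.1,1)^T$, $H^0=(0.1,4)$ and $\Lambda^0=10$, which agrees with (7). Then

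$$F_0=\rho(0.99)+\rho(0.4)+\rho(0.1)<0.49.$$

Under any rule satisfying (6), including (7), every limit point of $\{(W^t,H^t)\}$ has data term less than $0.49$. It is therefore not stationary for any $\Lambda>0$. The same holds for any other method that does not increase $F$, so the obstruction lies in the model.

Finally, $\Lambda=0$ gives $F\ge1/2$, so $0$ is not a limit point of $\{\Lambda^t\}$. Theorem 1 then shows that $\Lambda^t\to\infty$.

## V. CONCLUSION

We derived the stationarity of the limit points of FGD from one Taylor estimate at two trial steps. Without labels, this proves the convergence theorem of [1] from every non-negative start. With labels, the unrestricted theorem is false. Under (6), and for an initial basis with no zero column, divergence of the normalizer is the only way it can fail. As in [1], the results concern limit points and do not assert that the whole sequence converges.

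## APPENDIX A
## PROOF OF LEMMA 1

*Proof:* A step cannot increase $F$, because $s=0$ is admissible in (4). Normalization preserves $WH$, and (6) controls the label term. Thus $F\le F_0$ at the start and end of every step. Since $|x|\le1+\rho(x)$, the products $W^tH^t$ and $W^t\widehat H^{t+1}$ are bounded.

For $t\ge1$, each column of $W^t$ sums to $1$ or $0$, so $W^t$ is bounded. Since $\beta/\tau\le s_{\max}$,

$$X^+=(1-\tau)X+\tau\big(X-(\beta/\tau)D\big)\ge(1-\tau)X. \tag{8}$$

So once column $k$ of $W$ is nonzero, it sums to $1$ in all later iterates. From then on,

$$H^t_{kj}\le\sum_i(W^tH^t)_{ij},\qquad \widehat H^{t+1}_{kj}\le\sum_i(W^t\widehat H^{t+1})_{ij},$$

and row $k$ is bounded. If column $k$ is always zero, then $l=0$ by assumption. In that case row $k$ of $\nabla_HF$ vanishes and $c_k=1$, so row $k$ of $H$ never changes. ∎

## APPENDIX B
## PROOF OF LEMMA 2

*Proof:* The values of $F$ are non-negative and non-increasing, so $\Delta=f(X)-f(X^+)\to0$. Let $\mathcal A$ be the linear map $X\mapsto(WX,\Lambda X^l)$ for an $H$-step, and $X\mapsto XH$ for a $W$-step. Put

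$$\phi(s)=f(X-sD),\qquad a=-\phi'(0)=\sum_eS_eG_e^2,\qquad q=\|\mathcal AD\|_F^2.$$

We have $\rho''=(1+\rho)^{-3}$, and $\phi\le F_0$ on $[0,\beta]$ by convexity. With $\mu=(1+F_0)^{-3}\le1$, it follows that $\phi''\le q$ everywhere and $\phi''\ge\mu q$ on $[0,\beta]$. By (4) and Taylor's formula, every trial step $s\in[0,\tau s_{\max}]$ with $sq\le a$ satisfies

$$\Delta\ge\phi(0)-\phi(s)\ge sa-\tfrac12s^2q\ge\tfrac12sa. \tag{9}$$

*First trial step.* Along the subsequence, $G$, $S$ and the operator norm $\|\mathcal A\|$ are bounded. So there is a single $\varepsilon>0$ with $\varepsilon G_e\le\tau\delta$ and $\varepsilon\|\mathcal A\|^2S_e\le1$ for all entries and all these steps. By (3), the first inequality gives $\varepsilon D\le\tau X$, that is, $\varepsilon\le\tau s_{\max}$. The second gives $\varepsilon q\le\varepsilon\|\mathcal A\|^2\sum_eS_e^2G_e^2\le a$. Thus (9) holds for $s=\varepsilon$.

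*Second trial step.* By (4), $\phi'(\beta)\le0$, so $\mu\beta q\le\phi'(\beta)-\phi'(0)\le a$. Thus (9) holds for $s=\mu\beta$.

The two trials give $(1+\beta)a\to0$, and hence $(1+\beta)S_eG_e^2\to0$ for every $e$. Now $X$ and $P$ are bounded, and $(P_e+\delta)S_e=\overline X_e$. Part 1 follows from $\overline X\ge X$ and $X^+\circ G=X\circ G-\beta S\circ G\circ G$. Part 2 follows because $\overline X_e\ge\sigma$ wherever $G_e<0$. For part 3, the squared norm of the change in $WH$ is at most $\beta^2q\le\beta a/\mu\to0$. ∎
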